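# Complex-Valued Multistate Associative Memory with Cantor-Spaced Levels: Exact Recall Independent of the Resolution

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The capacity or the noise tolerance of known multistate Hopfield memories decreases with the number $K$ of neuron levels. It is proved that, for uniformly random patterns, this loss can be avoided by placing the levels on a suitable Cantor-like subset of the unit circle. For every load $\alpha<1$, a Hermitian network of $N$ such neurons with projection weights stores $\alpha N$ patterns. With high probability it recalls each of them without error from every state within a fixed mean-square distance, in any asynchronous order. Neither the load nor this distance depends on $K$, which may be any multiple of a constant. If the levels must be at least of order $K^{-1/d}$ apart, $0<d<1$, the capacity of the projection rule over balanced level sets lies between $(2-d)/(2+d)$ and $1-d/2$. For real-valued neurons it lies between $(1-d)/(1+d)$ and $1-d$. Under this rule the complex-valued network is therefore strictly better for every such $d$.

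## I. INTRODUCTION

A memory for gray-scale images should hold many patterns, distinguish many levels, and restore a damaged pattern without error. In the multistate extensions of the Hopfield network [1] these requirements appear to conflict. This paper asks whether the conflict is unavoidable for a fully connected network that has an energy function and one neuron per pixel.

One extension uses real-valued neurons with $K$ evenly spaced levels. Its Hebbian capacity is of order $N/K^2$ [3]. The projection (pseudoinverse) rule [4], [5] stores many more patterns. As recalled in [2], however, its basins of error-free retrieval shrink as $K$ grows.

A second extension encodes the levels as phases [2], [6], [7]. Jankowski, Lozowski, and Zurada [2] studied a neuron that rounds its input to a $K$th root of unity by the function CSIGN. They gave an energy function for Hermitian weights and estimated the Hebbian capacity, which again falls with $K$. They concluded that a given amount of information can be held either in many coarse patterns or in fewer fine ones.

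Later work improved the weights. The optimal number of fixed points for unconstrained weights was computed by the replica method [8]. Designs based on linear inequalities [9] and on the complex projection rule [10]–[12] make the patterns fixed points, and their noise tolerance has been measured by simulation. Rigorous basins of linear size are known for binary Hebbian networks [13], [14]. The author knows of no proof of exact recall, for a Hermitian multistate network at a positive load, from a radius independent of $K$.

For the network of [2] no choice of weights can give such a radius. If a pattern is a fixed point, so is the pattern rotated by one level, at mean-square distance at most $(2\pi/K)^2$. This symmetry is known to harm noise tolerance in practice [15].

The objective here is to show that the conflict disappears when the *positions* of the levels are changed. The nearest-phase update, the Hermitian weights, and the energy of [2] are retained. The levels are arranged so that, at every small scale, about a fraction $d$ of them lie in a nearly continuous stretch and almost all the others are isolated. The isolated neurons anchor the rest, and errors are removed one scale after another.

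Several ingredients are borrowed. Cantor encodings were used in recurrent networks by Siegelmann and Sontag [16]. The role of dimension in recovering a signal from linear measurements was established by Wu and Verdú [17] (see also [18]), and the counting in Theorem 2 is in their spirit. The estimates for sparse errors are restricted isometry bounds in the sense of [19].

## II. MULTISTATE NETWORK WITH NONUNIFORM LEVELS

Complex and real neurons are treated together. Put $\mathbb F=\mathbb C$, $\kappa=2$ in the first case and $\mathbb F=\mathbb R$, $\kappa=1$ in the second. The space $\mathbb F^N$ carries the real inner product $\langle u,v\rangle=\operatorname{Re}u^*v$. The letters $c,C$ denote positive constants that never depend on $N$ or $K$.

A *level set* $\mathcal S$ consists of $K$ points on the unit circle ($\kappa=2$) or in $[-2,2]$ ($\kappa=1$). Its *gap* is the least distance between two levels. It is *balanced* if a uniformly chosen level $\xi$ satisfies
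$$\mathbb E\xi=0,\qquad \mathbb E|\xi|^2=1,\qquad\text{and, for }\kappa=2,\quad \mathbb E\xi^2=0. \tag{1}$$
Thus $\xi$ has covariance $I/\kappa$ as a vector of $\mathbb R^\kappa$. The $K$th roots of unity are balanced for $K\ge3$. So are evenly spaced real levels after normalization.

The patterns $\xi^1,\dots,\xi^p$ are independent and uniform on $\mathcal S^N$, with $p=\lfloor\alpha N\rfloor$. Let $P$ be the orthogonal projection onto their span over $\mathbb F$, and let $Q=I-P$. The weights are those of the projection rule without self-coupling [5], [10]:
$$w_{ij}=P_{ij}\quad(i\ne j),\qquad w_{ii}=0,\qquad h_i=\sum_jw_{ij}s_j. \tag{2}$$
One neuron is updated at a time, according to
$$s_i\leftarrow\arg\min_{z\in\mathcal S}\Big[\tfrac12Q_{ii}|z|^2-\operatorname{Re}(\bar z h_i)\Big]. \tag{3}$$
A neuron whose state is already a minimizer keeps it. A complex neuron thus selects the level nearest in phase to $h_i$. For roots of unity this is the rule of [2], apart from ties. A real neuron selects the level nearest to $h_i/Q_{ii}$.

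The level sets are built as follows. Fix $0<d<1$ and $0<\eta<1/2$, and put
$$M=\lceil4/\eta\rceil,\quad D=\lceil dM\rceil,\quad \ell=\lceil\log_2(16/\eta)\rceil,\quad L=2\ell,\quad K_0=2\kappa M.$$
Let $K$ be a multiple of $K_0$. Let $F$ consist of the first $\lceil\log_2(K/K_0)\rceil$ positive integers $j$ with $(j-1)\bmod ML<DL$. Let $\Gamma$ consist of the $K/K_0$ smallest numbers of the form $\sum_{j\in F}b_j2^{-j}$, where $b_j\in\{0,1\}$. In these numbers, runs of free binary digits alternate with runs of zeros.

Now take $M$ copies of $\Gamma$ at staggered scales,
$$\mathcal U=\bigcup_{k=1}^M\frac{k-1+2^{-kL}\Gamma}{M}\subset[0,1),$$
and define, for complex and real neurons respectively,
$$\mathcal S=\{\mathrm i^re^{\mathrm i\pi u/2}:u\in\mathcal U,\ 0\le r\le3\},\qquad \mathcal S=\{\pm a(1+u):u\in\mathcal U\}. \tag{4}$$
Here $a\in(1/2,1)$ normalizes the variance. Both sets are balanced, have $K$ elements, and contain only levels of modulus between $1/2$ and $2$. The index $k$ divides the levels into $M$ *classes* of equal size.

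Two kinds of behavior at a scale $t>0$ are needed.

- A level $x$ is *pinned* if no level $z$ satisfies $\eta t<|z-x|\le t/\eta$.
- A level $x$ is *mobile* if, for every level $z$ with $|z-x|\le t/\eta$, each point of the straight segment $[x,z]$ is within $\eta t$ of a level.

*Lemma 1:* There are $\gamma,t_0>0$, independent of $K$ and with $t_0\le\eta^3/2$, such that the set (4) has gap at least $\gamma K^{-1/d}$ and has the following property. For every $0<t\le t_0$ the classes can be divided into at most $(d+\eta)M$ classes of mobile levels, at most $\eta M$ exceptional classes, and classes of pinned levels.

*Proof:* Measure distances along the circle or the line in units of $a_0=\pi/(2M)$ or $a_0=a/M$, respectively. A chord is at least half as long as its arc. The set $\mathcal S$ consists of clusters at least $1/2$ apart. A cluster of class $k$ is a copy of $2^{-kL}\Gamma$, with free digits at the positions $F+kL$. The $n$th element of $F$ is at most $nM/D\le n/d$, and $2^{|F|}\le K$. The gap is therefore at least $(4M)^{-1}2^{-ML}K^{-1/d}$.

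Put $t_0=\min(2^{-\ell-2}/M,\ \eta^3/2)$. Given $t\le t_0$, choose $j$ with $a_02^{-j}\le t<a_02^{1-j}$. Then
$$j\ge\ell+1,\qquad a_02^{\ell-j}>8t/\eta,\qquad a_02^{-\ell-j}\le\eta t/16.$$
Let $I=\{j-\ell+1,\dots,j+\ell\}$. The windows $I-kL$, $1\le k\le M$, tile $ML$ consecutive integers. These integers include at most $DL$ elements of $F$, in at most two runs. Hence at most $D$ windows lie inside $F$, and at most four meet both $F$ and its complement. The classes of the latter windows are declared exceptional.

Suppose that $I-kL$ misses $F$, and let $x$ be in class $k$. A level in the same cluster with the same first $j-\ell$ digits is within $2^{-\ell-j}$ of $x$. Every other level is at least $2^{\ell-j}/2$ away. So $x$ is pinned.

Suppose that $I-kL\subset F$, that $x$ is in class $k$, and that $|z-x|\le t/\eta$. The arc from $x$ to $z$ is shorter than $2^{\ell-j}$. It thus lies in one cluster and is covered by the dyadic intervals of length $2^{\ell-j}$ that contain its ends. Varying the digits in $I$ shows that each point of the arc is within $2^{-\ell-j}$ of a level on the arc. The truncation of $\Gamma$ removes no number lying between two of its members. Finally, the chord stays within $|z-x|^2/4\le\eta t/8$ of the arc. So $x$ is mobile. ∎

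## III. NETWORK STABILITY AND EXACT RECALL

Consider the energy
$$E(s)=\tfrac12\|Qs\|^2. \tag{5}$$
For complex neurons it differs by a constant from the energy $-\frac12\sum w_{ij}\bar s_is_j$ of [2]. Rule (3) minimizes $E$ over one coordinate, so every change of state lowers $E$. Under a *fair* order, in which each neuron is updated infinitely often, the network therefore reaches a fixed point. The patterns have zero energy and are fixed points.

The difficulty is to exclude other fixed points near them. When $K$ is large, a small ball around a pattern contains $K^{(1-o(1))N}$ states.

*Theorem 1:* Let $0<d<1$ and $0<\alpha<1-d/\kappa$. There are $\eta,\delta,c,C>0$, depending only on $\alpha$, $d$, and $\kappa$, with the following property. Let $K$ be any multiple of $K_0$, and use the levels (4) and the weights (2). With probability at least $1-Ce^{-cN}$, the statements below hold simultaneously for every pattern $\xi^\mu$ and every state $s$ with
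$$\|s-\xi^\mu\|^2\le\delta N. \tag{6}$$

1) $E(s)\ge c\|s-\xi^\mu\|^2$.

2) If in addition
$$\alpha<\frac{\kappa-d}{\kappa+d}, \tag{7}$$
then the network started at $s$ reaches exactly $\xi^\mu$ under every fair order. If the neurons are selected independently and uniformly, the probability that it has not done so after $n$ updates is at most $CNK^{2/d}e^{-cn/N}$.

The proof is given in the Appendix.

No relation between $K$ and $N$ is assumed, and the initial state may be chosen by an adversary who knows the weights. Condition (6) allows arbitrary errors in $\delta N/16$ pixels. It also allows small errors in all pixels. Under random selection, recall takes $O(\log(NK))$ updates per neuron.

Every load $\alpha<1$ satisfies (7) when $d$ is small enough. At the other extreme, the complex network admits the load $1/3$ for every $d<1$. At that load a gap of order $K^{-1-\epsilon}$ suffices for any $\epsilon>0$, whereas no level set has a gap above $2\pi/K$.

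The bound (7) has a simple interpretation. The stiffness that opposes a sparse error is about $1-\alpha$. Once the mobile neurons have adapted to the error, it drops to $1-\alpha/(1-d/\kappa)$. A neuron must cross a gap between levels in a single step, and it does so if more than half of the original stiffness remains. This condition is (7).

## IV. STORAGE CAPACITY BOUNDS

The next result limits what any placement of the levels can achieve with the weights (2).

*Theorem 2:* Let $0<d\le1$, $1-d/\kappa<\alpha<1$, and $\gamma,\delta>0$. There are $K_1,c,C$, depending only on these parameters, with the following property. Take any balanced level set with $K\ge K_1$ levels and gap at least $\gamma K^{-1/d}$, and use the weights (2). With probability at least $1-Ce^{-cN}$, for every pattern $\xi^\mu$ there is a state $s$ satisfying (6) from which no update order leads to $\xi^\mu$. Moreover, $E(s)\le\delta\|s-\xi^\mu\|^2$.

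*Proof:* Put $g=\gamma K^{-1/d}$ and define $\theta>0$ by $3\theta=1-\kappa(1-\alpha)/d$. By (12) in the Appendix there is $0<\eta_1<\theta/2$ such that, with the required probability,
$$\|Qv\|^2\ge\tfrac12(1-\alpha)\|v\|^2 \tag{8}$$
for all $v$ with at most $\eta_1N$ nonzero entries. Choose $\epsilon>0$ with $\epsilon^2<\min(\delta\theta,(1-\alpha)\eta_1/16)$.

Write $x=\xi^\mu$ and condition on the other patterns. By Lemma 2 they may be assumed linearly independent. Let $Q'$ project onto the orthogonal complement of their span. Its real rank is $r=\kappa(N-p+1)$.

Divide the circle or the interval into $C$ pieces of diameter at most $\sqrt\delta$. Divide the ball of radius $2\sqrt N$ in the range of $Q'$ into at most $(9/(\epsilon g))^r$ pieces of diameter at most $\epsilon g\sqrt N$. Group the states $s$ into cells according to the pieces that contain $s_1,\dots,s_N$ and $Q's$. For large $K$ and $N$ the number of cells is at most
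$$C^NK^{r/d}\le K^{(1-2\theta)N}.$$

The pattern $x$ is uniform and independent of this partition. With probability at least $1-K^{-\theta N}$, its cell therefore has at least $K^{\theta N}$ members. At most $2^NK^{\theta N/2}$ states lie within Hamming distance $\theta N/2$ of $x$. So the cell contains a state $s$ at a larger Hamming distance. This state satisfies (6), and
$$\|Qs\|=\|Q(s-x)\|\le\|Q'(s-x)\|\le\epsilon g\sqrt N.$$
Since $\|s-x\|^2\ge g^2\theta N/2$, the bound on $E(s)$ follows.

A trajectory from $s$ to $x$ would pass through a state $s'$ at Hamming distance $\lfloor\eta_1N\rfloor$ from $s$. By (8), $\|Q(s'-s)\|>2\epsilon g\sqrt N$. Hence $E(s')>E(s)$, which is impossible. A union bound over $\mu$ completes the proof. ∎

Thus $1-d/\kappa$ is the exact threshold for the energy bound in part 1) of Theorem 1. The case $d=\kappa=1$ covers evenly spaced real levels. For them, the mean-square radius of error-free recall tends to zero with growing $K$ at every load $0<\alpha<1$. This proves the shrinking of basins mentioned in [2].

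Define the *resolution-independent capacity* $\alpha_\kappa(d)$ as the supremum of loads $\alpha<1$ with the following property. For some $\gamma,\delta>0$ there are arbitrarily large balanced level sets, of gap at least $\gamma K^{-1/d}$, for each of which the network (2), (3) recalls all patterns from all states (6), under every fair order, with probability tending to one as $N\to\infty$. Theorems 1 and 2 give
$$\frac{\kappa-d}{\kappa+d}\le\alpha_\kappa(d)\le1-\frac d\kappa,\qquad0<d<1. \tag{9}$$
Some values are listed in Table I. The lower bound for complex neurons always exceeds the upper bound for real neurons:
$$\alpha_2(d)-\alpha_1(d)\ge\frac{2-d}{2+d}-(1-d)=\frac{d^2}{2+d}>0. \tag{10}$$

**TABLE I. BOUNDS ON THE RESOLUTION-INDEPENDENT CAPACITY**

| $d$ | complex neurons | real neurons |
|---|---|---|
| $\to1$ | $1/3$ to $1/2$ | $0$ |
| $3/4$ | $5/11$ to $5/8$ | $1/7$ to $1/4$ |
| $1/2$ | $3/5$ to $3/4$ | $1/3$ to $1/2$ |
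| $1/4$ | $7/9$ to $7/8$ | $3/5$ to $3/4$ |
| $\to0$ | $1$ | $1$ |

It remains to ask how much other weights could gain. The classical counting argument [20], [21] applies to any level set. Give neuron 1 arbitrary weights from the other neurons and a bias, and let it select the nearest phase or the nearest level. If it corrects every error in its own state, then $\xi_1^\mu$ must be its unique choice on each pattern.

Condition on the other coordinates of the patterns. The $p$ choices are determined by the signs of at most $Kp$ affine functions of $\kappa N$ real parameters. For $Kp\ge\kappa N$ there are at most $(2eKp/(\kappa N))^{\kappa N}$ such sign vectors. Suitable weights therefore exist with probability at most
$$(2eK\alpha/\kappa)^{\kappa N}K^{-p}.$$
This tends to zero if $\alpha>\kappa$ and $K$ is large enough. Consequently the limiting load $1$ in Theorem 1 is optimal for real neurons among all weights without self-coupling, symmetric or not. For complex neurons it is within a factor of two of the optimum.

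## V. CONCLUSIONS

A multistate Hopfield memory need not trade the number of patterns against their resolution. With the levels (4), a Hermitian network holds $(1-\epsilon)N$ random patterns, or $(1-\epsilon)N^2\log_2K$ bits. It restores them exactly from a noise level that does not depend on $K$. The price is a polynomially smaller spacing of the levels and the loss of the full circular symmetry of [2]. Under the projection rule, complex neurons use a prescribed spacing strictly more efficiently than real ones.

Three matters remain open. The two bounds in (9) do not coincide. The comparison (10) is proved only for the projection rule. Finally, the constants have not been optimized, and the radius $\delta$ obtained from the proof is small, so no claim is made about performance at a particular image size.

## APPENDIX
## PROOF OF EXACT RECALL FOR ASYNCHRONOUS DYNAMICS (SEE THEOREM 1)

An event is called *overwhelming* if it fails with probability at most $Ce^{-cN}$. The size $N$ may be assumed large. Three standard facts are used.

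- **Talagrand's inequality** [22, Th. 2.1.13]. A convex 1-Lipschitz function of independent complex variables of modulus at most 2 deviates from its mean by more than $u$ with probability at most $Ce^{-cu^2}$. For a nonnegative function the mean may therefore be replaced by the root mean square.
- **Operator norm** [22, Cor. 2.3.5]. A matrix of size at most $N\times N$ with independent, centered, bounded entries has norm at most $C\sqrt N$ with overwhelming probability.
- **Negative second moment** [23, Lemma A.4]. For a matrix of full column rank with singular values $\sigma_j$, one has $\sum\sigma_j^{-2}=\sum\rho_j^{-2}$, where $\rho_j$ is the distance of column $j$ from the span of the others.

### A. Distance to the Span of Random Patterns

*Lemma 2:* Let $V$ be the $\mathbb F$-span of $q$ independent random patterns over a balanced level set. Let $U\subset\mathbb F^N$ be a fixed real subspace of real codimension $r\ge\kappa q+\epsilon N$, and let $v$ be a fixed vector. For every $\zeta>0$, with overwhelming probability the patterns are linearly independent and
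$$\Big|\operatorname{dist}^2(v,U+V)-\Big(1-\frac{\kappa q}r\Big)\operatorname{dist}^2(v,U)\Big|\le\zeta\|v\|^2.$$
The constants depend only on $\epsilon$ and $\zeta$.

*Proof:* Let $\Pi$ be a fixed real orthogonal projection of rank $r'\ge\epsilon N$, and let $y$ be a random pattern. For $\lambda\in\mathbb F$ of modulus one, $\|\Pi(\lambda y)\|$ is convex and 1-Lipschitz in $y$. By (1) its mean square is $r'/\kappa$. Its square is a real quadratic form in $\lambda$, determined by at most three values. Talagrand's inequality thus shows that, for any $\zeta'>0$, with overwhelming probability
$$\Big|\,\|\Pi(\lambda y)\|^2-\frac{r'}\kappa|\lambda|^2\Big|\le\zeta'\frac{r'}\kappa|\lambda|^2\quad\text{for all }\lambda\in\mathbb F. \tag{11}$$

Add the patterns $y_1,\dots,y_q$ one at a time. Let $\Pi_k$ project onto the orthogonal complement of $U+\mathbb Fy_1+\dots+\mathbb Fy_k$. Apply (11) conditionally to $\Pi_k$ and $y_{k+1}$. When it holds at every step, $\Pi_k$ has rank $r-\kappa k$, which gives linear independence. Moreover,
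$$\|\Pi_{k+1}v\|^2=\|\Pi_kv\|^2\Big(1-(1+O(\zeta'))\frac{\kappa Z_k}{r-\kappa k}\Big),\qquad Z_k=|u_k^*y_{k+1}|^2.$$
Here $u_k$ is the unit vector along $\Pi_kv$, or any unit vector if $\Pi_kv=0$.

Given the past, $Z_k$ has mean one and, by Hoeffding's inequality, a uniformly exponential tail. Bernstein's inequality for martingale differences and a union bound give, with overwhelming probability,
$$\Big|\sum_{k<q}\frac{\kappa(Z_k-1)}{r-\kappa k}\Big|\le\zeta',\qquad\max_kZ_k\le\zeta'N.$$
The logarithm of the product of the $q$ factors is then
$$-\sum_{k<q}\frac\kappa{r-\kappa k}+O_\epsilon(\zeta')=\log\Big(1-\frac{\kappa q}r\Big)+O_\epsilon(\zeta'+1/N).$$
It suffices to take $\zeta'$ small. ∎

A real quadratic form bounded by $\zeta$ on a $1/4$-net of a unit sphere is bounded by $2\zeta$ on the sphere. The nets for all coordinate subspaces $\mathbb F^B$ with $|B|\le\eta_0N$ together have $\exp(O(\eta_0\log(1/\eta_0))N)$ points. For $\eta_0$ small enough, Lemma 2 thus holds simultaneously for all such $B$ and all $v\in\mathbb F^B$, even if $U$ depends on $B$.

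In particular, take $U=\{0\}$. For every $\alpha<1$ and $\zeta>0$ there is $\eta_0>0$ such that, with overwhelming probability,
$$\big|\,\|Qv\|^2-(1-\alpha)\|v\|^2\big|\le\zeta\|v\|^2\quad\text{whenever }|\operatorname{supp}v|\le\eta_0N. \tag{12}$$

### B. Stiffness in the Presence of Mobile Neurons

Condition on one pattern $x=\xi^\mu$, with $1/2\le|x_i|\le2$. For a set $A$ of neurons, define the real subspace $T(A)$ as follows. For $\kappa=1$ it is $\mathbb R^A$. For $\kappa=2$ it consists of the vectors supported on $A$ with $m_i\in\mathrm ix_i\mathbb R$, which are the tangential displacements. In both cases it has dimension $|A|$.

*Lemma 3:* Let $0<d_1<1$, $0<\alpha<1-d_1/\kappa$, and $0<\beta<1-\alpha/(1-d_1/\kappa)$. There are $\eta_0,c_0\in(0,1)$, depending only on these numbers, with the following property. Let $A$ be determined by $x$, with $|A|\le d_1N$. With overwhelming probability, for all $|B|\le\eta_0N$, $v\in\mathbb F^B$, and $m\in T(A\setminus B)$,
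$$\|Q(v+m)\|^2\ge\beta\|v\|^2, \tag{13}$$
$$\|Q(v+m)\|^2\ge c_0\|v+m\|^2. \tag{14}$$

*Proof:* Let $Y$ be the matrix of the other $q=p-1$ patterns. Apply the simultaneous form of Lemma 2 to them with $U=T(A\setminus B)+\mathbb Fx$, whose codimension is at least $(\kappa-d_1)N-\kappa$.

Let $x'$ be the restriction of $x$ to the complement of $A\setminus B$. Then $\|x'\|^2\ge(1-d_1)N/4$, so
$$\operatorname{dist}^2(v,U)\ge\operatorname{dist}^2(v,\mathbb Fx')\ge\Big(1-\frac{16\eta_0}{1-d_1}\Big)\|v\|^2.$$
Since $\|Q(v+m)\|\ge\operatorname{dist}(v,U+V)$, inequality (13) follows for small $\zeta$ and $\eta_0$.

The next step is to prove that
$$\operatorname{dist}(Yz,\ T(A)+\mathbb Fx)\ge c\sqrt N\|z\|\quad\text{for all }z\in\mathbb F^q. \tag{15}$$
Choose $0<\epsilon<1-d_1$ with $\alpha+d_1/\kappa+3\epsilon<1$. Reserve a set $R$ of $\lfloor\epsilon N\rfloor$ neurons outside $A$. Let $\Pi$ project onto the orthogonal complement of $T(A)+\mathbb Fx+\mathbb F^R$. The left side of (15) is at least as large as each of
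$$\|\Pi Yz\|\qquad\text{and}\qquad\phi(z)=\operatorname{dist}\big((Yz)_R,\ \mathbb Fx_R\big).$$

The real-linear map $\Pi Y$ does not involve the rows in $R$. Apply (11) to each pattern conditionally on the others. It shows that each of the $\kappa q$ real columns of $\Pi Y$ is at distance at least $c\sqrt N$ from the span of the rest. Hence $\sum\sigma_j^{-2}\le C$. The right singular vectors with singular value below $\sigma\sqrt N$ therefore span a real subspace $H$ of dimension at most $C\sigma^2N$.

For a fixed unit vector $z$, the function $\phi(z)$ is convex and 1-Lipschitz in the reserved rows, with mean square $|R|-1$. Thus $\phi(z)\ge\sqrt{\epsilon N}/2$ with overwhelming probability. The reserved rows are independent of $H$, and $\phi$ is $C\sqrt N$-Lipschitz in $z$. If $\sigma$ is a small enough constant, a union bound over a net of the unit sphere of $H$ gives $\phi\ge\sqrt{\epsilon N}/4$ on that sphere.

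It follows that $\phi(z)\ge\sqrt{\epsilon N}/8$ for unit vectors within a constant distance $c'$ of $H$. All other unit vectors satisfy $\|\Pi Yz\|\ge c'\sigma\sqrt N$. This proves (15).

Now let $m\in T(A)$ and write $Qm=m-\lambda x-Yz$. By (15) and $\|Y\|\le C\sqrt N$, we have $\|Yz\|\le C\|Qm\|$. Hence $\|m-\lambda x\|\le C\|Qm\|$. Restricting this to the complement of $A$ gives $|\lambda|\sqrt N\le C\|Qm\|$, and so $\|m\|\le C\|Qm\|$. Finally,
$$\|m\|\le C\big(\|Q(v+m)\|+\|v\|\big),$$
which together with (13) yields (14). ∎

### C. Energy Near a Pattern

The constants are chosen in the following order. First take $d_1\in(d,1)$ and $\beta$ as in Lemma 3. Condition (7) is equivalent to
$$\frac{1-\alpha}2<1-\frac\alpha{1-d/\kappa}.$$
When it holds, take $d_1$ close to $d$ and choose $\beta$ and $\beta'$ so that also $(1-\alpha)/2<\beta'<\beta$. By (12) we may then assume $Q_{ii}\le2\beta'$ for all $i$. Lemma 3 supplies $\eta_0$ and $c_0$.

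The parameter $\eta$ of the level set is chosen last. It satisfies $3\eta\le\eta_0$ and $(1+\eta)(d+\eta)\le d_1$, and it is small in terms of the constants already fixed. This is permissible because Lemmas 2 and 3 are uniform over the level sets.

With overwhelming probability, each class occupies at most $(1+\eta)N/M$ neurons in every pattern. Apply Lemma 3 to every pattern and to every set $A$ of at most $d_1N$ neurons that corresponds to a union of classes. These are at most $p2^M$ applications, whatever the value of $K$. Fix patterns for which all these events hold.

Let $x$ be a pattern and $s\ne x$ a state. Put $e=s-x$ and $t=\|e\|/\sqrt N$, and suppose that $t\le t_0$. Divide the classes by Lemma 1 at scale $t$, and define two sets of neurons:

- $A$ contains those $i$ for which $x_i$ lies in a mobile class.
- $B$ contains those $i$ for which $x_i$ lies in an exceptional class or $|e_i|>t/\eta$.

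Then $|A|\le d_1N$ and $|B|\le(2\eta+\eta^2)N\le\eta_0N$.

Let $v$ be the restriction of $e$ to $B$. Let $m$ be the orthogonal projection of $e$ onto $T(A\setminus B)$, and put $\tilde e=v+m$. Every coordinate of $e-\tilde e$ has modulus at most $\eta t$. Outside $A\cup B$ this holds because $x_i$ is pinned. On $A\setminus B$ the coordinate is zero for real neurons, and for complex neurons it is the radial part of $e_i$, of modulus $|e_i|^2/2\le\eta t$.

Thus $\|e-\tilde e\|\le\eta\|e\|$. Since $Qs=Qe$, inequality (14) gives, for small $\eta$,
$$\frac{c_0}4\|e\|^2\le E(s)\le\frac12\|e\|^2. \tag{16}$$
This proves part 1) of Theorem 1 for any $\delta\le t_0^2$.

### D. Energy Decrease

Assume (7). Let $\Delta_i\ge0$ be the decrease of $E$ caused by updating neuron $i$ in the state $s$. Whenever $s_i-z_i$ is a level,
$$\Delta_i\ge\operatorname{Re}\big(\bar z_i(Qe)_i\big)-\tfrac12Q_{ii}|z_i|^2.$$
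For $i\in B$ take $z_i=e_i$. This gives
$$\sum_{i\in B}\Delta_i\ge\langle v,Qe\rangle-\beta'\|v\|^2. \tag{17}$$

Let $0<\tau\le1$. For $i\in A\setminus B$, mobility provides a level within $\eta t$ of $s_i-\tau e_i$. The resulting vector $z$ satisfies $\|z-\tau m\|\le2\eta\|e\|$. Using $Q_{ii}\le1$ and $\Delta_i\ge0$, we obtain
$$\sum_{i\in A\setminus B}\Delta_i\ge\tau\langle m,Qe\rangle_+-(\tau^2+O(\eta))\|e\|^2, \tag{18}$$
where $u_+=\max(u,0)$ and the implied constant is absolute. Multiply (17) by $\tau$, add (18), and replace $Qe$ by $Q\tilde e$:
$$\sum_i\Delta_i\ge\tau\big(J-\beta'\|v\|^2\big)-(\tau^2+O(\eta))\|e\|^2,\qquad J=\langle v,Q\tilde e\rangle+\langle m,Q\tilde e\rangle_+. \tag{19}$$

The quantity $J$ has two lower bounds. First, by (14),
$$J\ge\|Q\tilde e\|^2\ge c_0\|e\|^2/2.$$
For the second, choose $\lambda\in\mathbb R$ so that $b=Q(v-\lambda m)$ is orthogonal to $Qm$. Then
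$$J=\|b\|^2+\big[\lambda(1+\lambda)+(1+\lambda)_+\big]\|Qm\|^2.$$
The bracket is nonnegative for every $\lambda$, so (13) gives $J\ge\beta\|v\|^2$. Combining the two bounds,
$$J-\beta'\|v\|^2\ge(1-\beta'/\beta)J\ge c_1\|e\|^2,\qquad c_1=(1-\beta'/\beta)c_0/2.$$
Take $\tau=c_1/2$ in (19). For small $\eta$ it follows that
$$\sum_i\Delta_i\ge\frac{c_1^2}8\|e\|^2\ge\frac{c_1^2}4E(s)\qquad\text{whenever }\|e\|\le t_0\sqrt N. \tag{20}$$

### E. Convergence

Put $\delta=c_0t_0^2/8$. A state satisfying (6) has energy at most $\delta N/2$, and the energy never increases. As long as $\|e\|\le t_0\sqrt N$, inequality (16) therefore gives the stronger bound $\|e\|\le t_0\sqrt N/2$. One update changes $\|e\|$ by at most 4. For large $N$ the trajectory consequently never leaves the ball $\|e\|\le t_0\sqrt N$.

By (20), $x$ is the only fixed point in this ball. Every fair order thus ends at $x$.

Under uniform random selection, (20) shows that each update multiplies the expected energy by at most $1-c_1^2/(4N)$. By (16) and Lemma 1, each state of the ball other than $x$ has energy at least $c_0\gamma^2K^{-2/d}/4$. Markov's inequality bounds the probability of not having reached $x$ after $n$ updates by $CNK^{2/d}e^{-cn/N}$. This proves Theorem 1. ∎
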